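\documentclass{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\act}{\mathrm{act}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\Up}{\mathit{Up}}
\newcommand{\Down}{\mathit{Down}}
\newcommand{\Un}{\mathbin{\mathcal{U}}}
\newcommand{\Eq}{\mathcal{E}}
\newcommand{\Jq}{\mathcal{J}}

\title{Regular Properties Need Only Regular Parameters in LTL, but Not in CTL$^*$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
The logics LTL[U] and CTL$^*$[U] of Gutsfeld, M\"uller-Olm and Dielitz constrain the until modality by a language of action sequences from a class $U$. We ask whether a non-regular parameter is ever needed to express a regular property. For LTL, the answer is no: every $\omega$-regular property that is expressible with arbitrary parameters, even non-computable ones, is expressible with regular ones. We give a first-order and a decidable algebraic characterisation of these properties, and we show that it is EXPTIME-complete to decide whether an LTL formula with visibly pushdown parameters has an equivalent with regular parameters. For CTL$^*$, the answer is yes: adding the single parameter $a^nb^n$ to the regular ones makes a new property of the modal $\mu$-calculus expressible, even on finite structures.
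\end{abstract}

\section{Introduction}
Specifications in LTL and CTL$^*$ describe the order of events, but they can neither count steps nor match calls with returns. Language parameters address both limitations: the until modality carries a language $L$, and the actions performed before its goal is reached have to form a word of $L$. Axelsson et al.~\cite{AHKLL} introduced this device for CTL. Gutsfeld, M\"uller-Olm and Dielitz~\cite{GMD} carried it over to LTL, CTL$^+$ and CTL$^*$ and determined the price of leaving the regular languages (REG). With visibly pushdown languages (VPL), LTL satisfiability rises from PSPACE to EXPTIME and model checking against pushdown systems becomes undecidable. With deterministic context-free languages, satisfiability is undecidable as well.

A non-regular property cannot be expressed without a non-regular parameter. In this paper, we ask whether this is the only reason to pay the price:
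\begin{quote}
\emph{If a formula with non-regular parameters expresses a regular property, can it be rewritten with regular parameters?}
\end{quote}
The question arises because parameters read only actions. They cannot test propositions or subformulae, so LTL[REG] misses some $\omega$-regular properties, and stronger parameters might supply them. The answer turns out to separate linear from branching time.
\begin{enumerate}
\item For every class $U$, every $\omega$-regular property expressible in LTL[U] is expressible in LTL[REG]. These properties have a first-order and a decidable algebraic characterisation (Theorem~\ref{thm:main}).
\item The corresponding statement fails for CTL$^*$, already for the parameter $\{a^nb^n \mid n\geq 1\}$ and, with a single action, for the squares (Theorem~\ref{thm:ctl}). It fails for every class that contains REG and a non-regular deterministic context-free language and is closed under Boolean operations and quotients (Corollary~\ref{cor:dcfl}).
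\item Deciding whether an LTL[VPL] formula has an equivalent in LTL[REG] is EXPTIME-complete, and thus no harder than satisfiability (Theorem~\ref{thm:elim}).
\end{enumerate}
The closest earlier work is that of Place and Zeitoun~\cite{PZ}, which characterises an until modality with regular parameters on finite words.

Sections~\ref{sec:prelim} and~\ref{sec:logics} collect the background and define the logics. Section~\ref{sec:automata} shows how LTL[REG] can follow the run of a finite automaton on an infinite word. We prove the first two results in Section~\ref{sec:expr} and the third in Section~\ref{sec:elim}. We close with open questions and related work.

\section{Preliminaries}\label{sec:prelim}
Let $AP$ and $\Sigma$ be finite sets of atomic propositions and actions, and let $\Lambda = 2^{AP}\times\Sigma$. A Kripke Transition System (KTS) has an initial state, states labelled by subsets of $AP$ and transitions labelled by actions. Every state has a successor, so paths yield traces in $\Lambda^\omega$. For $u\in\Lambda^*$, let $\act(u)\in\Sigma^*$ be its sequence of actions. For $w\in\Lambda^\omega$, let $w_{<k}$ be the prefix of length $k$ and $w_{\geq k}$ the remaining suffix. A \emph{lasso} is a word $xy^\omega$. Deterministic finite automata (DFA) are complete, and $q\cdot\sigma$ is the state reached from $q$ on the word $\sigma$.

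Let $W$ be a set of infinite words. For non-empty words $u,v$, we write $u\approx_W v$ if, for all finite words $x,y,z$ with $z\neq\varepsilon$,
\[
xuyz^\omega\in W \Leftrightarrow xvyz^\omega\in W
\qquad\text{and}\qquad
x(uy)^\omega\in W \Leftrightarrow x(vy)^\omega\in W .
\]
This is Arnold's syntactic congruence~\cite{Arnold}. If $W$ is $\omega$-regular, its quotient, the \emph{syntactic semigroup}, is finite and computable. We use two classical theorems.

\begin{theorem}[Kamp, Thomas, Perrin; see \cite{DG}]\label{thm:kamp}
For an $\omega$-regular language $W$ over a finite alphabet, the following are equivalent: $W$ is definable in first-order logic with $<$ and letter predicates; $W$ is definable in LTL with letter tests, next and until; for every non-empty word $u$, there is a $k\geq1$ with $u^k\approx_W u^{k+1}$.
\end{theorem}

AC$^0$ is the class of functions computed by non-uniform families of Boolean circuits of constant depth, polynomial size and unbounded fan-in.

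\begin{theorem}[\cite{FSS,Smolensky}]\label{thm:ac0}
For a prime $\ell$, deciding whether the number of ones in a bit string is divisible by $\ell$ is not in AC$^0$.
\end{theorem}

For visibly pushdown automata (VPA)~\cite{AM}, the set $\Sigma$, and with it $\Lambda$, is partitioned into calls, returns and internal letters. A VPA is non-deterministic. It pushes one symbol on a call, pops one on a return and does not access the stack otherwise. A return on the empty stack reads a bottom marker and leaves the stack empty. The languages of B\"uchi VPA are called $\omega$-VPL. They include the $\omega$-regular languages and are closed under Boolean operations, and every non-empty $\omega$-VPL contains a lasso. Hence two $\omega$-VPL with the same lassos are equal.

\section{Logics}\label{sec:logics}
\subsection{Extended LTL}
Let $U$ be a class of languages over $\Sigma$. Formulae of LTL[U] are built from atomic propositions by Boolean connectives and modalities $\Un^L$ with $L\in U$, where
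\[
w\models\varphi_1\Un^L\varphi_2
\quad\text{iff}\quad
\exists k:\ \act(w_{<k})\in L,\ \ w_{\geq k}\models\varphi_2,\ \ \forall j<k: w_{\geq j}\models\varphi_1 .
\]
An omitted parameter is $\Sigma^*$. We abbreviate $\mathcal{F}^L\varphi\equiv \mathit{true}\Un^L\varphi$, $\mathcal{G}\varphi\equiv\neg\mathcal{F}\neg\varphi$, $\mathcal{X}\varphi\equiv\mathcal{F}^{\Sigma}\varphi$ and, for a word $\sigma\in\Sigma^*$, $\langle\sigma\rangle\varphi\equiv\mathcal{F}^{\{\sigma\}}\varphi$. The set of models of $\varphi$ is $\mathcal{L}(\varphi)\subseteq\Lambda^\omega$. Since every word is the only trace of some KTS, equivalence on words and on KTS coincide. ALL is the class of all languages. In decision problems, the parameters of LTL[VPL] are given by VPA and those of LTL[DPDA] by deterministic pushdown automata.

\begin{theorem}[\cite{GMD}]\label{thm:gmd}
\begin{enumerate}
\item For every LTL[REG] formula $\varphi$, the language $\mathcal{L}(\varphi)$ is $\omega$-regular.
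\item For an LTL[VPL] formula $\varphi$, a B\"uchi VPA for $\mathcal{L}(\varphi)$ can be computed in exponential time.
\item Satisfiability is EXPTIME-complete for LTL[VPL] and undecidable for LTL[DPDA].
\end{enumerate}
\end{theorem}

By FO[REG], we denote first-order logic on $\Lambda^\omega$ with $<$, letter predicates and, for every regular $L\subseteq\Sigma^*$, a unary predicate that holds at position $i$ iff $\act(w_{<i})\in L$.

\subsection{Extended CTL$^*$}
CTL$^*$[U] adds the path quantifier $E$ to LTL[U]: the formula $E\varphi$ holds in a state if some path from it satisfies $\varphi$, and $A\varphi\equiv\neg E\neg\varphi$. State formulae are Boolean combinations of atomic propositions and formulae $E\varphi$. A KTS satisfies $\varphi$ if $A\varphi$ holds in its initial state. We call a property of KTS \emph{regular} if it is definable in the modal $\mu$-calculus.

\section{Automata in LTL[REG]}\label{sec:automata}
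\subsection{Following a Run}
In $\varphi_1\Un^L\varphi_2$, the formula $\varphi_1$ is evaluated without knowledge of the state that the automaton for $L$ has reached. We first show that this knowledge can be supplied.

\begin{theorem}\label{thm:guard}
Let $\mathcal{D}$ be a DFA over $\Sigma$ with state set $Q$, and let $\varphi_q,\psi_q$ $(q\in Q)$ be LTL[REG] formulae. For every $q\in Q$, the following property of $w$ is expressible in LTL[REG], where $q_j=q\cdot\act(w_{<j})$:
\[
\exists k:\ w_{\geq k}\models\psi_{q_k}\ \text{ and }\ \forall j<k:\ w_{\geq j}\models\varphi_{q_j}.
\]
\end{theorem}
\begin{proof}
Call a function from $\Lambda^\omega$ to a finite set \emph{definable} if the preimage of every value is expressible in LTL[REG]. Definable functions are closed under pointwise combination and, using $\mathcal{X}$, under passing from $w$ to $w_{\geq1}$.

Let $S=Q\cup\{\top,\bot\}$. For a word $w$ with first action $a$, let $f_w:S\to S$ fix $\top$ and $\bot$ and send $q\in Q$ to $\top$ if $w\models\psi_q$, to $\bot$ if $w\models\neg\psi_q\land\neg\varphi_q$, and to $q\cdot a$ otherwise. The function $w\mapsto f_w$ is definable. Put $f_{w,k}=f_{w_{\geq k-1}}\circ\dots\circ f_{w_{\geq0}}$, and let $\val_w(s)$ be true iff $f_{w,k}(s)=\top$ for some $k\geq0$. We have to show that $w\mapsto\val_w$ is definable. Note that $\val_w=\val_{w_{\geq k}}\circ f_{w,k}$.

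An equivalence relation on $S$ is \emph{sound} for $w$ if $\val_w$ is constant on its classes. It then separates $\top$ from $\bot$. We show by downward induction on $c=|S|,\dots,2$ that there is a definable function $w\mapsto\Eq_w$ such that $\Eq_w$ is sound for $w$ and has at most $c$ classes. For $c=|S|$, equality will do. For $c=2$, the relation $\Eq_w$ determines $\val_w$, which proves the theorem.

Let $\Eq$ be given for some $c>2$. For a map $f:S\to S$ and an equivalence $\mathcal{H}$, let $f^{-1}\mathcal{H}$ relate $s$ and $t$ iff $\mathcal{H}$ relates $f(s)$ and $f(t)$. It has at most as many classes as $\mathcal{H}$. Call $w$ \emph{steady} if $\Eq_w$ has exactly $c$ classes and equals $f_w^{-1}\Eq_{w_{\geq1}}$. Let $\Jq_w$ be the least equivalence containing both $\Eq_w$ and $f_w^{-1}\Eq_{w_{\geq1}}$. Steadiness and $\Jq$ are definable, and $\Jq_w$ is sound for $w$. If $\Jq_w$ has $c$ classes, it equals both relations that generate it, so $w$ is steady. We now define a sound relation $\Eq'_w$ with fewer than $c$ classes.
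\begin{description}
\item[Case 1: every suffix of $w$ is steady.]
Then $\Eq_w=f_{w,k}^{-1}\Eq_{w_{\geq k}}$ for all $k$, so $f_{w,k}(s)=\top$ implies that $s$ is $\Eq_w$-equivalent to $\top$. Hence $\val_w$ is true exactly on the class of $\top$. Let $\Eq'_w$ consist of this class and its complement.
\item[Case 2: $k$ is least such that $w_{\geq k}$ is not steady.]
Let $g=f_{w,k}$ and $\Eq'_w=g^{-1}\Jq_{w_{\geq k}}$. This relation is sound for $w$ and has fewer than $c$ classes.
\end{description}
It remains to show that $\Eq'$ is definable. Case 1 is expressed by $\mathcal{G}\,\mathit{steady}$, and there $\Eq'_w$ depends only on $\Eq_w$. In Case 2, we have $\Eq_w=g^{-1}\Eq_{w_{\geq k}}$. Let $\tau:Q\to Q$ be the transformation induced by $\act(w_{<k})$. Let $h$ send the $\Eq_w$-class of $\top$ to $\top$, that of $\bot$ to $\bot$, and every other $s$ to $\tau(s)$. On the first two classes, $g(s)$ and $h(s)$ are $\Eq_{w_{\geq k}}$-equivalent. For every other $s$, we have $g(s)\notin\{\top,\bot\}$ and therefore $g(s)=\tau(s)=h(s)$. Thus $\Eq'_w=h^{-1}\Jq_{w_{\geq k}}$, which depends only on $\Eq_w$, $\tau$ and $\Jq_{w_{\geq k}}$. Finally, Case 2 applies with given values $\tau$ and $J=\Jq_{w_{\geq k}}$ iff $w$ satisfies
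\[
\mathit{steady}\ \Un^{L_\tau}\ (\neg\mathit{steady}\land[\Jq=J]),
\]
where $L_\tau$ is the regular language of action words that induce $\tau$. \qed
\end{proof}

For a DFA $\mathcal{D}$ and a state $q$, let $w[q]\in(\Lambda\times Q)^\omega$ be the word $w$ with each position $i$ annotated by $q\cdot\act(w_{<i})$.

\begin{corollary}\label{cor:fo}
Every FO[REG] sentence is equivalent to an LTL[REG] formula.
\end{corollary}
\begin{proof}
Let $\mathcal{D}$, with initial state $q_0$, be the product of DFA for the predicates in the sentence. By Theorem~\ref{thm:kamp}, there is an ordinary LTL formula over $\Lambda\times Q$ that holds on $w[q_0]$ iff $w$ satisfies the sentence. For each subformula $\psi$ and each state $q$, we construct by induction an LTL[REG] formula $\psi_q$ with $w\models\psi_q$ iff $w[q]\models\psi$. Letter tests and Boolean connectives are immediate, $(\mathcal{X}\psi)_q=\bigvee_{a\in\Sigma}\langle a\rangle\psi_{q\cdot a}$, and until is handled by Theorem~\ref{thm:guard}. \qed
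\end{proof}

\subsection{Automata with Aperiodic Loops}
The automaton that we will follow comes from the next lemma. It is a weak form of a theorem of Le Sa\"ec, Pin and Weil~\cite{LPW} and has a short direct proof.

\begin{lemma}\label{lem:loops}
For every morphism $\eta$ from $\Sigma^*$ to a finite monoid, there is a DFA in which $q\cdot\sigma=q$ implies $\eta(\sigma)^k=\eta(\sigma)^{k+1}$ for all large $k$.
\end{lemma}
\begin{proof}
The states are the repetition-free lists of monoid elements that contain $1$. On reading $a$, the automaton multiplies every entry on the right by $\eta(a)$, appends $1$ and deletes each entry that repeats an earlier one. If $t$ has index $i$ before this step, then $t\eta(a)$ has index at most $i$ afterwards. So if $q\cdot\sigma=q$, the list $q$ contains $1,\eta(\sigma),\eta(\sigma)^2,\dots$ at non-increasing indices, and this sequence is eventually constant. \qed
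\end{proof}

\section{Expressivity}\label{sec:expr}
\subsection{Regular Properties in Extended LTL}
A \emph{hidden counter} of an $\omega$-regular language $W\subseteq\Lambda^\omega$ is a pair of non-empty words $u,v$ with $\act(u)=\act(v)$ whose classes are distinct elements of one subgroup of the syntactic semigroup. For instance, the letters $(\emptyset,a)$ and $(\{p\},a)$ form a hidden counter of the property \textit{An even number of positions before the first $q$ satisfy $p$}. We show that hidden counters are the only obstacle for regular parameters and that no other parameters overcome it. The reason for the latter is that on a lasso with known actions, a parameter only determines the wiring of a small circuit.

\begin{lemma}\label{lem:circuit}
Fix an LTL[ALL] formula $\varphi$. For all $\sigma\in\Sigma^*$ and $\tau\in\Sigma^+$, there is a circuit of constant depth and size polynomial in $N=|\sigma\tau|$ that reads the propositions of words $x,y$ with $\act(x)=\sigma$ and $\act(y)=\tau$ and decides whether $xy^\omega\models\varphi$.
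\end{lemma}
\begin{proof}
For a position $i$ of $xy^\omega$, let $\overline{i}<N$ be the corresponding position of $xy$. The suffixes at $i$ and $\overline{i}$ are equal. We use a gate $g(\psi,i)$ for each subformula $\psi$ and each $i<N$. Only until needs attention:
\[
g(\psi_1\Un^L\psi_2,i)=\bigvee_{k\in K}\Big(g(\psi_2,\overline{i+k})\land\bigwedge_{j<k}g(\psi_1,\overline{i+j})\Big).
\]
Here $K$ is the set of all $k$ such that the $k$ actions from position $i$ on form a word of $L$. It does not depend on the input. The set $\{\overline{i+j}\mid j<k\}$ is the same for all $k\geq N$, so there are at most $2N$ different disjuncts. \qed
\end{proof}

\begin{theorem}\label{thm:main}
For an $\omega$-regular language $W\subseteq\Lambda^\omega$, the following are equivalent:
\begin{enumerate}
\item $W$ is expressible in LTL[REG].
\item $W$ is expressible in LTL[ALL].
\item $W$ has no hidden counter.
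\item $W$ is expressible in FO[REG].
\end{enumerate}
Given a B\"uchi automaton for $W$, it is decidable whether these conditions hold.
\end{theorem}
\begin{proof}
The implication $1\Rightarrow2$ is trivial and $4\Rightarrow1$ is Corollary~\ref{cor:fo}. Let $M$ be the syntactic semigroup with an identity adjoined and let $h:\Lambda^*\to M$ be the canonical morphism.

\smallskip\noindent
\textbf{Implication $2\Rightarrow3$.}
Suppose that $u,v$ is a hidden counter. After appending to both words a word whose class is the inverse of $h(u)$ in the subgroup, we may assume that $h(u)$ is the identity of the subgroup. After raising both words to a suitable power, we may assume that $g=h(v)$ has prime order $\ell$.

As $u\not\approx_W v$, some context $C[\cdot]$ of the form $x\,\cdot\,yz^\omega$ or $x(\cdot\,y)^\omega$ distinguishes them. For $j\in\mathbb{Z}/\ell\mathbb{Z}$, let $f(j)$ tell whether $C[t]\in W$ for the words $t$ of class $g^j$, where $g^0=h(u)$. Then $f$ is not constant. For $\beta\in\{0,1\}^n$, let $t_\beta$ be obtained by replacing $0$ with $u$ and $1$ with $v$. Its class is $g^{|\beta|_1}$, where $|\beta|_1$ is the number of ones. For fixed $n$, all $C[t_\beta]$ are lassos with the same actions and with prefix and period of length $O(n)$. By Lemma~\ref{lem:circuit}, the function $\beta\mapsto f(|\beta|_1)$ is in AC$^0$. So is $\beta\mapsto f(|\beta|_1+j)$ for each $j<\ell$, by fixing $j$ extra inputs to $1$. Since $\ell$ is prime, $f$ has no non-zero period. Hence $\ell$ divides $|\beta|_1$ iff $f(|\beta|_1+j)=f(j)$ for all $j<\ell$. This contradicts Theorem~\ref{thm:ac0}.

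\smallskip\noindent
\textbf{Implication $3\Rightarrow4$.}
The map $\eta(\sigma)=\{h(u)\mid\act(u)=\sigma\}$ is a morphism from $\Sigma^*$ to the monoid of subsets of $M$. Take the DFA of Lemma~\ref{lem:loops} for $\eta$, with state set $Q$ and initial state $q_0$. The language $W'=\{w[q_0]\mid w\in W\}$ is $\omega$-regular. We check the last condition of Theorem~\ref{thm:kamp} for it.

Let $\hat u\in(\Lambda\times Q)^+$ have projection $u\in\Lambda^+$. If $\hat u^2$ is not a factor of any word $w[q_0]$, then $\hat u^2\approx_{W'}\hat u^3$. Otherwise, $\sigma=\act(u)$ labels a loop of the DFA. Choose $k\geq2$ such that $\eta(\sigma)^k=\eta(\sigma)^{k+1}$ and $h(u)^k$ is idempotent. Then $h(u)^{k+1}\in\eta(\sigma^k)$, so some word $v$ has $\act(v)=\act(u^k)$ and $h(v)=h(u)^{k+1}$. The classes of $u^k$ and $v$ both lie in the group $\{h(u)^j\mid j\geq k\}$. As there is no hidden counter, they are equal, that is, $u^k\approx_W u^{k+1}$. Moreover, correctness of an annotation depends only on the first letter and on the factors of length two. It is therefore not affected by exchanging $\hat u^k$ and $\hat u^{k+1}$ in a context. Thus $\hat u^k\approx_{W'}\hat u^{k+1}$.

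So $W'$ is first-order definable. Replacing each test for a state $q$ by the predicate for $\{\sigma\mid q_0\cdot\sigma=q\}$ gives an FO[REG] sentence for $W$.

\smallskip\noindent
\textbf{Decidability.}
The pairs $(h(u),h(v))$ for non-empty words with $\act(u)=\act(v)$ form the subsemigroup of $M\times M$ generated by the images of pairs of letters with the same action. It can be computed, so condition 3 can be tested. \qed
\end{proof}

Together with Theorem~\ref{thm:gmd}, this answers our question for linear time.

\begin{corollary}\label{cor:cons}
For every class $U$, an LTL[U] formula $\varphi$ has an equivalent in LTL[REG] iff $\mathcal{L}(\varphi)$ is $\omega$-regular. Moreover, LTL[REG] and FO[REG] are equally expressive.
\end{corollary}

\subsection{Regular Properties in Extended CTL$^*$}
In branching time, a formula can choose how a finite path continues. If the structure offers enough choice, the continuation can store one bit for each position of the finite path, and a non-regular parameter lets each position retrieve its own bit. The path quantifier then acts as a quantifier over sets of positions, which is enough to evaluate a hidden counter.

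A language $L$ \emph{isolates} a word $x\in\Sigma^+$ if, for every $n\geq1$, there are non-empty prefixes $z_1,\dots,z_n$ of a common word $\zeta\in\Sigma^\omega$ such that
\[
x^jz_k\in L \iff j=k \qquad (1\leq j,k\leq n).
\]
The language $\{a^nb^n\mid n\geq1\}$ isolates $a$, with $z_k=b^k$. So does $\{a^{n^2}\mid n\geq1\}$, with $z_k=a^{N-k}$ for a square $N>n$ whose distance from every other square exceeds $n$.

\begin{theorem}\label{thm:ctl}
Let $L$ isolate some word. Then there is a CTL$^*[\mathrm{REG}\cup\{L\}]$ formula with four propositions that expresses a regular property and is not equivalent to any CTL$^*$[REG] formula, even on finite KTS.
\end{theorem}
\begin{proof}
Let $L$ isolate $x$ and let $d=|x|$. We use the propositions $p,q,m,r$ and consider the conjunction of two properties.
\begin{enumerate}
\item[(i)] For every action $a$, every reachable state has an $a$-successor with $r$ and an $a$-successor without $r$.
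\item[(ii)] For some $n\geq0$, there is a finite path $s_0,\dots,s_{nd}$ from the initial state with actions $x^n$ on which $r$ never holds and $m$ holds exactly at the positions divisible by $d$. Among these marked positions, $q$ holds only at the last one, and $p$ holds at an even number of the others.
\end{enumerate}
Property (i) is an invariant, and (ii) asks for a finite path accepted by a finite automaton that reads labels and actions. Both are definable in Propositional Dynamic Logic (PDL) and hence regular.

\smallskip\noindent
\textbf{Expressibility with $L$.}
With $\oplus$ for exclusive or, let
\begin{align*}
\mathit{odd} &\equiv \neg q\land\mathcal{F}^L r,\\
\mathit{step} &\equiv \neg q\land\langle x\rangle m\land\textstyle\bigwedge_{0<j<d}\mathcal{X}^j\neg m\ \land\ \big(\mathit{odd}\Leftrightarrow(p\oplus\langle x\rangle\mathit{odd})\big),\\
\chi &\equiv m\land\neg\mathit{odd}\land\big((\neg r\land(m\Rightarrow\mathit{step}))\Un(\neg r\land m\land q)\big),\\
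\Phi &\equiv E\chi\ \land\ A\mathcal{G}\textstyle\bigwedge_{a\in\Sigma}(E\langle a\rangle r\land E\langle a\rangle\neg r).
\end{align*}
The second conjunct of $\Phi$ is (i). Suppose that a path satisfies $\chi$. Up to the goal of the until, it has the shape required in (ii) for some $n$, except possibly for the parity condition. The formula $\mathit{odd}$ is false at position $nd$. By $\mathit{step}$ and downward induction, it holds at position $id$ iff $p$ holds at an odd number of the positions $id,(i+1)d,\dots,(n-1)d$. It is false at position $0$, so (ii) holds.

Conversely, assume (i) and take a finite path as in (ii). If $n=0$, every continuation satisfies $\chi$. Otherwise, let $T$ be the set of all $j\in\{1,\dots,n\}$ such that $p$ holds at an odd number of the marked positions $(n-j)d,\dots,(n-1)d$. By (i), we can continue the path with the actions $\zeta$ so that $r$ holds exactly at the positions $nd+|z_k|$ with $k\in T$. At position $(n-j)d$, the formula $\mathit{odd}$ now holds iff $x^jz_k\in L$ for some $k\in T$, that is, iff $j\in T$. So the continued path satisfies $\chi$.

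\smallskip\noindent
\textbf{Inexpressibility with regular parameters.}
For $\beta=\beta_0\dots\beta_{n-1}\in\{0,1\}^n$, let $\mathcal{K}_\beta$ consist of a line $s_0,\dots,s_{nd}$ with actions $x^n$ and two more states $t_0,t_1$. The initial state is $s_0$. For every action, every state also has transitions to $t_0$ and $t_1$. The proposition $m$ holds at the states $s_{id}$, $q$ holds at $s_{nd}$, $p$ holds at the states $s_{id}$ with $\beta_i=1$, and $r$ holds at $t_1$. Then $\mathcal{K}_\beta\models\Phi$ iff $|\beta|_1$ is even. By Theorem~\ref{thm:ac0}, it suffices to show that the truth values of any CTL$^*$[REG] state formula at the states $s_i$ are AC$^0$ functions of $\beta$.

We use induction, in which only formulae $E\psi$ need an argument. Regard the maximal state subformulae of $\psi$ as propositions. Their values at $t_0$ and $t_1$ depend neither on $n$ nor on $\beta$, so the traces of paths from these two states form a fixed $\omega$-regular set. By Theorem~\ref{thm:gmd}, some B\"uchi automaton accepts the models of $\psi$. Classify these traces by the set of automaton states from which they are accepted. There are finitely many classes, each $\omega$-regular, and we fix a lasso in each of them.

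A path from $s_i$ follows the line to some $s_j$, takes an action to $t_0$ or $t_1$ and stays in these two states. Replacing the trace of this last part by the lasso of its class does not change the truth of $\psi$. So the value of $E\psi$ at $s_i$ is a disjunction of $O(n)$ evaluations of $\psi$ on lassos of size $O(n)$ with fixed actions. Lemma~\ref{lem:circuit} and the induction hypothesis give the required circuits. \qed
\end{proof}

\begin{corollary}
If $\Sigma$ contains a call and a return, then CTL$^*$[VPL] expresses a regular property that CTL$^*$[REG] does not.
\end{corollary}

Within the deterministic context-free languages, no robust class beyond REG avoids this effect.

\begin{corollary}\label{cor:dcfl}
Let $U\supseteq\mathrm{REG}$ be closed under Boolean operations and under left and right quotients by words. If $U$ contains a non-regular deterministic context-free language, then CTL$^*$[U] expresses a regular property that CTL$^*$[REG] does not.
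\end{corollary}
\begin{proof}
Jan\v{c}ar and \v{S}\'ima~\cite{JS} prove the following for every non-regular deterministic context-free language $K$. There are non-empty words $v,x,w,y,z$ and a language $K'$, equal to $K$ or to its complement, such that for all $j\geq0$ and $k\geq1$,
\[
\big(vx^jwy^{k-1}z\notin K'\ \text{ and }\ vx^jwy^kz\in K'\big)\iff j=k .
\]
The language $\{\sigma\mid v\sigma z\notin K'\text{ and }v\sigma yz\in K'\}$ belongs to $U$ and isolates $x$, with $z_k=wy^{k-1}$. \qed
\end{proof}

\section{Parameter Elimination}\label{sec:elim}
By Corollary~\ref{cor:cons}, an LTL[VPL] formula can be rewritten with regular parameters iff its language is $\omega$-regular. The B\"uchi VPA for a formula is already of exponential size, so an EXPTIME algorithm cannot afford to determinise it. Instead, we use the automaton for the negated formula as a second input. Throughout this section, $\mathcal{A}_1$ is a B\"uchi VPA for a language $W$ and $\mathcal{A}_0$ is one for its complement.

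\subsection{Witnesses of Non-Regularity}
Let $\Up$ be the set of finite words without unmatched returns and $\Down$ the set of those without unmatched calls. Words in both sets are \emph{well-matched}. Both sets are monoids, $\Lambda^*=\Down\cdot\Up$, and $\Up\cdot\Down\subseteq\Up\cup\Down$.

The \emph{summary} of a word $u$ in a B\"uchi VPA is the set of triples $(p,f,q)$ such that some run on $u$ leads from $p$ with the empty stack to $q$, where the bit $f$ tells whether one of its transitions enters an accepting state. Within $\Up$, and within $\Down$, the summaries of two words determine that of their product, and the summary of a non-empty word $u$ determines whether $u^\omega$ is accepted. The \emph{residual} of a word $x$ is $x^{-1}W=\{w\mid xw\in W\}$.

\begin{lemma}\label{lem:witness}
If $W$ is not $\omega$-regular, there are $v_1,v_2,\ldots\in\Up$ such that one of the following holds.
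\begin{enumerate}
\item[(a)] For some $x\in\Down$, the words $xv_i$ have pairwise distinct residuals.
\item[(b)] The $v_i$ are non-empty, and for all $i<j$, there are $x\in\Lambda^*$ and $y\in\Down$ such that exactly one of $x(v_iy)^\omega$ and $x(v_jy)^\omega$ is in $W$. Moreover, $x\in\Down$ or both $v_iy$ and $v_jy$ are in $\Up$.
\end{enumerate}
\end{lemma}
\begin{proof}
The residual of a word in $\Down$ depends only on its summary in $\mathcal{A}_1$. If $W$ has infinitely many residuals, (a) therefore follows from $\Lambda^*=\Down\cdot\Up$ and the pigeonhole principle.

Assume now that the set $\mathcal{R}$ of residuals is finite. Each residual is an $\omega$-VPL, since the finitely many stack contents reached on a word can be kept in the control state. Fix a B\"uchi VPA for each. The \emph{type} of a word $u$ consists of its summaries in these automata, the map $R\mapsto u^{-1}R$ on $\mathcal{R}$ and the information whether $u$ is empty. Let $P(u)=\{R\in\mathcal{R}\mid u^\omega\in R\}$, with $P(\varepsilon)=\emptyset$. We claim that the matrix with entries $P(vy)$, for $v\in\Up$ and $y\in\Down$, has infinitely many distinct rows.

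Suppose not. Then it also has finitely many distinct columns. For $v,v'\in\Up$, write $v\sim v'$ if $P(vy)=P(v'y)$ for all $y\in\Up\cup\Down$. Words with the same row and the same type are related, so $\sim$ has finite index. It is a right congruence on $\Up$ because $\Up\cdot(\Up\cup\Down)\subseteq\Up\cup\Down$. Each $v\in\Up$ thus acts on the finitely many $\sim$-classes, so the relation ``$v$ and $v'$ have the same type and $zv\sim zv'$ for all $z\in\Up$'' has finite index as well. On non-empty words, it implies $v\approx_W v'$. The first condition in the definition of $\approx_W$ holds because $v$ and $v'$ act equally on $\mathcal{R}$. For the second, write $y=y_1y_2$ with $y_1\in\Down$ and $y_2\in\Up$. Then
\[
x(vy)^\omega=xvy_1\,(y_2vy_1)^\omega ,
\]
and replacing $v$ by $v'$ changes neither the residual of $xvy_1$ nor $P(y_2vy_1)$.

For $v,v'\in\Down$, we argue symmetrically. The condition that $P(yv)=P(yv')$ for all $y\in\Up\cup\Down$ defines a left congruence on $\Down$, which has finite index because there are finitely many columns. Words with the same type and the same action on its classes are $\approx_W$-equivalent by the same identity. As $\Lambda^*=\Down\cdot\Up$, the congruence $\approx_W$ has finite index.

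Let $W'$ be the union of the sets $[x][z]^\omega$ over all non-empty $x,z$ with $xz^\omega\in W$, where brackets denote $\approx_W$-classes. It is $\omega$-regular and contains all lassos of $W$. Conversely, take a lasso $x'z_1z_2\cdots$ with $x'\in[x]$ and $z_i\in[z]$. Two of its suffixes $z_{i+1}z_{i+2}\cdots$ and $z_{j+1}z_{j+2}\cdots$ with $i<j$ coincide. So it equals $x'z_1\cdots z_i(z_{i+1}\cdots z_j)^\omega$, which is in $W$ iff $xz^\omega$ is. Thus $W$ and $W'$ have the same lassos and $W=W'$ is $\omega$-regular. This contradiction proves the claim.

Choose non-empty words $v_1,v_2,\dots$ of the same type with distinct rows. For $i<j$, we obtain $x\in\Lambda^*$ and $y\in\Down$ such that exactly one of $xu^\omega$ and $xu'^\omega$ is in $W$, where $u=v_iy$ and $u'=v_jy$. Suppose that one of these two periods, say $u$, is not in $\Up$. Then it is in $\Down$ and has an unmatched return, so $xu^{|x|}\in\Down$. This word has the same residual as $xu'^{|x|}$ and can therefore replace $x$. Hence (b) holds. \qed
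\end{proof}

\subsection{A Finite Graph}
We now look for these witnesses in a graph of polynomial size. A \emph{node} of a VPA is a pair $(p,b)$ of a state and a bit, where $b=0$ guarantees that the stack is empty. It is \emph{initial} if $p$ is initial and $b=0$. We write $(p,b)\xrightarrow{u,f}(q,b')$ if $(p,f,q)$ is in the summary of $u$ and
\[
b=1\ \Rightarrow\ u\in\Up,\qquad\qquad b'=0\ \Rightarrow\ (b=0\text{ and }u\in\Down).
\]
A sequence of such steps from an initial node composes to a run. Conversely, call a factorisation $w=u_1u_2\cdots$ \emph{clean} if every matched call lies in the same factor as its return. Every run on $w$ splits into such steps along a clean factorisation, with $b$ recording whether the stack is non-empty.

A \emph{vertex} is a pair $(s_0,s_1)$ of nodes of $\mathcal{A}_0$ and $\mathcal{A}_1$. An \emph{edge} $e$ consists of a source $(s_0,s_1)$, two bits $f_0,f_1$ and a target $(t_0,t_1)$. A pair of words $(u_0,u_1)$ \emph{realises} $e$ if $s_0\xrightarrow{u_0,f_0}t_0$ and $s_1\xrightarrow{u_1,f_1}t_1$. Let
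\[
R_e=\{(v,v')\in\Up\times\Up\mid (vy,v'y)\text{ realises }e\text{ for some }y\in\Down\}.
\]
A \emph{chain} of a relation $R$ is an infinite sequence $v_1,v_2,\dots$, possibly with repetitions, such that $(v_i,v_j)\in R$ for all $i<j$. The edge $e$ is \emph{critical} if $R_e$ or its converse has a chain. Using a constant chain, we see that every edge realised by a pair $(u,u)$ with $u\in\Up\cup\Down$ is critical. An infinite path of edges is \emph{accepting} if it starts in a pair of initial nodes and each of $f_0$ and $f_1$ equals $1$ infinitely often.

\begin{lemma}\label{lem:graph}
$W$ is $\omega$-regular iff there is no accepting path of critical edges.
\end{lemma}
\begin{proof}
Let a finite B\"uchi automaton $\mathcal{B}$ accept $W$. In every chain, two members have the same summary in $\mathcal{B}$. So every critical edge is realised by two words with the same summary in $\mathcal{B}$. Concatenating such pairs along an accepting path would give a word accepted by $\mathcal{A}_0$ and a word accepted by $\mathcal{A}_1$ such that $\mathcal{B}$ accepts both or neither. This is impossible.

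Now let $W$ be non-regular and take $v_1,v_2,\dots$ from Lemma~\ref{lem:witness}. For each $i<j$, we find two words, exactly one of them in $W$, with clean factorisations in which each pair of corresponding factors is either $(u,u)$ with $u\in\Up\cup\Down$ or $(v_iy,v_jy)$ with $y\in\Down$.

In case (b), we use $x(v_iy)^\omega$ and $x(v_jy)^\omega$. The periods are factors. The prefix $x$ is one factor if it is in $\Down$, and otherwise it is split into a factor in $\Down$ and one in $\Up$. The last condition of (b) makes both factorisations clean.

In case (a), we use $xv_iw$ and $xv_jw$ for a word $w$ that lies in exactly one of the two residuals. Write $w=yw'$ as follows. If $w$ has finitely many unmatched returns, cut after the last one, or at the start if there is none. Otherwise, cut after an unmatched return late enough that $v_iy,v_jy\in\Down$. In both cases, $y\in\Down$ and no return in $w'$ matches a call before $w'$. The factors are $x$, then $v_iy$ or $v_jy$, and then a decomposition of $w'$ into unmatched calls, unmatched returns and well-matched words.

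Accepting runs of $\mathcal{A}_0$ and $\mathcal{A}_1$ on the two words now yield an accepting path for each $i<j$. Colour the pair $(i,j)$ by which of the two words is in $W$ and by the set of edges that this path uses for factors $(v_iy,v_jy)$. By Ramsey's theorem, the colour is constant on an infinite subsequence. This subsequence is a chain of $R_e$ or of its converse for every edge $e$ in that set. So the path for any of its pairs consists of critical edges. \qed
\end{proof}

It remains to find the critical edges. The pumping pattern in the next proof adapts an argument for infinite cliques in automatic relations~\cite{BHLLN,BGLZ}.

\begin{lemma}\label{lem:critical}
Whether an edge $e$ is critical can be decided in polynomial time.
\end{lemma}
\begin{proof}
Every $v\in\Up$ factors uniquely as $\gamma_k\cdots\gamma_1\gamma_0$, where $\gamma_0$ is well-matched and each other $\gamma_l$ is a well-matched word followed by a call. Every $y\in\Down$ factors uniquely as $\delta_0\delta_1\cdots\delta_n$, where $\delta_0$ is well-matched and each other $\delta_l$ is a return followed by a well-matched word. We call these factors \emph{pieces} and identify $v$ with the sequence $\gamma_0,\dots,\gamma_k$. In $vy$, the last call of $\gamma_l$ matches the first return of $\delta_l$ whenever $l\geq1$ and both pieces exist.

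A \emph{fact} about a piece states its form and states that $\mathcal{A}_0$ or $\mathcal{A}_1$ has a run on it with a given first state, last state and acceptance bit, using a given stack symbol at the unmatched call or return if there is one. There are polynomially many facts. Whether some piece satisfies up to four given facts is decidable in polynomial time, by computing the pairs of states joined by well-matched words in a product of four VPA.

\smallskip\noindent
\textbf{An automaton for $R_e$.}
We construct a non-deterministic finite automaton $\mathcal{N}$ that reads two sequences of pieces in parallel, with the shorter one padded, and accepts iff they encode a pair $(v,v')\in R_e$. It guesses $y$ piece by piece and builds the runs on $vy$ and $v'y$ from the inside out. For the first run, it stores the first state, last state and acceptance bit of the part on $\gamma_l\cdots\gamma_0\delta_0\cdots\delta_l$, where missing pieces count as empty. It also stores whether this part has an unmatched call or return. It does the same for the second run and remembers which of $v,v',y$ have ended.

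A transition requires one fact of each piece it reads and guesses two facts for $\delta_l$, unless $y$ has ended. It exists if some piece satisfies the latter two facts and all states and stack symbols fit. Here a return without a partner must read the bottom marker. A state is final if transitions for further pieces of $y$ lead from it to data that meet the requirements of $e$. Thus $\mathcal{N}$ is computable in polynomial time. The converse of $R_e$ is treated in the same way.

\smallskip\noindent
\textbf{A pattern for chains.}
We claim that $R_e$ has a chain iff there are sequences of pieces $\pi,\alpha,\beta$ with $|\alpha|\leq|\beta|$ and runs
\begin{equation}\label{eq:pattern}
z_0\xrightarrow{(\pi,\pi)}z_1\xrightarrow{(\beta,\beta)}z_1\xrightarrow{(\alpha,\beta)}z_2\xrightarrow{(\varepsilon,\beta)}z_2\xrightarrow{(\varepsilon,\alpha)}z_3
\end{equation}
of $\mathcal{N}$ with $z_0$ initial and $z_3$ final. Lengths count pieces, and shorter components are padded. Given~\eqref{eq:pattern}, the sequences $\pi\beta^i\alpha$ form a chain.

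Conversely, take a chain $v_1,v_2,\dots$ and replace each piece by a fixed representative satisfying the same facts. Only finitely many pieces remain. If $v_i=v_j$ for some $i<j$, take $\pi=v_i$ and $\alpha=\beta=\varepsilon$. Otherwise, K\"onig's lemma gives a subsequence in which each $v_i$ has a prefix $\pi_i$ such that $\pi_i$ is a prefix of $\pi_{i+1}$ and $|\pi_{i+1}|>|v_i|$. Fix an accepting run $\rho_{ij}$ on $(v_i,v_j)$ for all $i<j$. By Ramsey's theorem for triples, we may assume that the state of $\rho_{ij}$ after $|\pi_l|$ steps is the same state $z_1$ for all $l<i<j$, and the same state $z_2$ for all $i<l<j$. Define $\pi,\alpha,\beta$ by $\pi=\pi_2$, $\pi\alpha=v_3$ and $\pi\beta=\pi_4$. The first and third runs in~\eqref{eq:pattern} are parts of $\rho_{35}$, the second is part of $\rho_{56}$, the fourth of $\rho_{15}$ and the fifth of $\rho_{13}$.

\smallskip\noindent
\textbf{Finding the pattern.}
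We try all $z_1$ and $z_2$. The first run uses two facts about each piece of $\pi$. We search for the other four runs simultaneously, moving through $\beta$ and $\alpha$ piece by piece and stopping the last run when $\alpha$ ends. Each step uses four facts about the piece of $\beta$ and at most two about the piece of $\alpha$. Both searches are reachability problems in graphs computable in polynomial time. \qed
\end{proof}

\subsection{Complexity}
Lemmas~\ref{lem:graph} and~\ref{lem:critical} reduce regularity to a search for a reachable cycle that contains both acceptance bits. This gives the following theorem.

\begin{theorem}\label{thm:poly}
Given B\"uchi VPA for a language and for its complement, it is decidable in polynomial time whether the language is $\omega$-regular.
\end{theorem}

\begin{theorem}\label{thm:elim}
Deciding whether an LTL[VPL] formula has an equivalent in LTL[REG] is EXPTIME-complete, and an equivalent formula can be computed if it exists. For LTL[DPDA] formulae, the problem is undecidable.
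\end{theorem}
\begin{proof}
For the upper bound, we build B\"uchi VPA for $\varphi$ and $\neg\varphi$ by Theorem~\ref{thm:gmd} and apply Theorem~\ref{thm:poly} and Corollary~\ref{cor:cons}. In the positive case, we enumerate LTL[REG] formulae until one is equivalent to $\varphi$, which is a decidable condition.

For the lower bounds, we reduce from unsatisfiability. We may assume that $\Sigma$ has a call $a$ and a return $b$, since new actions can be added and excluded by a conjunct of $\varphi$. Let $m$ be a fresh proposition, $L=\{a^nb^n\mid n\geq1\}$ and $\psi\equiv\neg m\Un^L(m\land\varphi)$. If $\varphi$ is unsatisfiable, $\psi$ is equivalent to $\mathit{false}$. Otherwise, take $w\models m\land\varphi$. For $i,j\geq1$, the word $(\emptyset,a)^i(\emptyset,b)^jw$ satisfies $\psi$ iff $i=j$. So $\mathcal{L}(\psi)$ has infinitely many residuals and is not $\omega$-regular. Both claims now follow from Theorem~\ref{thm:gmd}. \qed
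\end{proof}

\section{Conclusion and Related Work}
In Extended LTL, a formula needs a non-regular parameter exactly when its property is not $\omega$-regular, and for visibly pushdown parameters, recognising this costs as much as satisfiability. In Extended CTL$^*$, non-regular parameters can also add regular properties. Our example nests modalities under a single path quantifier, so it does not settle the question for Extended CTL and CTL$^+$, which we leave open. We have also not determined how large the equivalent LTL[REG] formula must be.

For related work, the closest results are those of Place and Zeitoun~\cite{PZ}. For a class $\mathcal{C}$ of regular languages closed under Boolean operations and quotients, they show that on finite words, LTL with parameters from $\mathcal{C}$ captures the star-free closure of $\mathcal{C}$, and they characterise it by first-order logic and by an aperiodicity condition. The equivalence of conditions 1, 3 and 4 of Theorem~\ref{thm:main} is a counterpart on infinite words for the class of regular languages that depend only on actions. On a finite word, a future formula can measure its position against the end of the word. Theorem~\ref{thm:guard} is our substitute for this. Non-regular parameters, the elimination problem and branching time are outside their setting. Temporal logics with modular counting were studied earlier in~\cite{BMT}. The idea of using circuit lower bounds to show that arbitrary predicates define no more regular languages than regular ones goes back to Barrington, Compton, Straubing and Th\'erien~\cite{BCST}, who apply it to numerical predicates in first-order logic on finite words.

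Regularity is decidable for deterministic pushdown automata on finite words~\cite{Stearns}, in polynomial time for deterministic VPA on finite words~\cite{LS}, and for deterministic pushdown automata on infinite words with weak acceptance~\cite{LR}. What Theorem~\ref{thm:elim} needs beyond a regularity test is the polynomial bound of Theorem~\ref{thm:poly} for two non-deterministic B\"uchi automata.

Finally, in dynamic logics, automata may test subformulae. For Visibly Linear Dynamic Logic~\cite{WZ}, our question therefore has an immediate answer, since regular guards already express all $\omega$-regular properties. Non-regular extensions of PDL are compared with fixpoint logics in~\cite{ABL}. The property in Theorem~\ref{thm:ctl} is expressible in ordinary PDL, so it does not decide whether non-regular programs add regular properties to that logic.

\end{document}
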